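# Solve or Compare? A Short Proof of the Characterization of the Consideration Set Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the consideration set model, a customer draws a random set of products and buys uniformly among those of its members that are on offer. The main theorem of Akchen and Mitrofanov (2023) states that choice data come from this model, with a unique distribution over sets, exactly when they satisfy default regularity and symmetric cannibalization. We give a short, self-contained proof. Summing the cannibalization axiom over one index gives a recursion, which never has to be solved. Read in one direction, it shows that the no-purchase probabilities determine all the others, and this yields the characterization. Read in the other direction, it yields the closed-form identification formula. We also shorten the proof that assortment optimization under the model is hard to approximate, and raise the factor from $n^{1/2-\epsilon}$ to $n^{1-\epsilon}$.

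## 1. Introduction

Shoppers seldom compare everything on the shelf, so many demand models let a customer draw up a shortlist first and choose from it afterwards. Akchen and Mitrofanov (2023), henceforth AM, ask how much the shortlist explains when the final choice is uniformly random. Their main theorem describes the resulting choice data by two axioms. One requires certain alternating sums of no-purchase probabilities to be nonnegative. The other requires any two products to take equal amounts of demand from each other.

AM's proof is a long calculation. It expresses each purchase probability explicitly in terms of no-purchase probabilities, by an induction that rests on a binomial identity proved by a second induction. A rearrangement of fourfold sums then turns this expression into the formula of the model. Uniqueness is taken from their identification theorem, whose proof checks a matrix inverse in four cases.

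None of these calculations is needed. We number our theorems as in the February 2025 version of AM and make the following contributions.

- *Characterization by comparison.* We prove the main theorem (Theorem 2) at full strength. The no-purchase probabilities single out one candidate model. The data and the candidate obey the same recursion, so they coincide. The whole argument consists of Lemmas 1 and 2 and the two paragraphs following Theorem 2, and it relies on no outside result.

- *Identification from the same recursion.* AM's formula for the distribution in terms of one product's demand (Theorem 1) follows by substituting the recursion into an inclusion–exclusion sum.

- *Hardness with the optimal exponent.* A greedy coloring shortens the proof of AM's inapproximability result and closes the gap between $n^{1/2}$ and $n$ that they leave open (Theorem 4). This part is independent of the other two.

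### 1.1. Related Literature on Consideration Sets and Shapley Values

Manzini and Mariotti (2014) study random consideration with a default option and a fixed preference order. Aguiar (2017) allows an arbitrary distribution over sets and recovers it from the default probabilities by Möbius inversion; see also Ryan (2026). Lemma 1 below is this standard inversion, which AM also record. The alternating sums go back to Block and Marschak (1960) and Falmagne (1978).

The closest earlier argument comes from cooperative game theory. Consider the game $v(S)=1-\mathbb P_0(S)$, whose worth is the probability of a sale from assortment $S$. Symmetric cannibalization is then the *balanced contributions* axiom of Myerson (1980), who showed that it characterizes the Shapley (1953) value among efficient rules. Casajus et al. (2025) give a recent account. The plan of exhibiting one solution and proving by induction that there is no other is Myerson's. Recursion (5) below is the known recursion for the Shapley value (Maschler and Owen 1989, Sprumont 1990, Hart and Mas-Colell 1996). It also appears as an intermediate line in Section EC.2.2 of AM, who go on to solve it.

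We therefore claim neither the inversion nor the recursion as new. Our contribution is to show that together they prove both of AM's theorems almost without calculation. AM's is the only written proof of Theorem 2 that we know. One could assemble another from Lemma 1 and Myerson's induction, which determines the shares of all products in an assortment jointly from a linear system. That proof would also be short, and for Theorem 2 alone our saving over it is modest: the system is replaced by one scalar equation involving one product. The larger benefit is that this equation also delivers Theorem 1.

## 2. Model Description

### 2.1. Choice Data

Let $N=\{1,\dots,n\}$ be the products and let $0$ be the default option. *Choice data* $\mathbb P$ assign to each assortment $S\subseteq N$ a probability distribution $(\mathbb P_j(S))_{j\in S\cup\{0\}}$. In particular, $\mathbb P_0(\emptyset)=1$. We set $\mathbb P_j(S)=0$ for $j\in N\setminus S$, abbreviate $S\setminus\{k\}$ to $S-k$, and write $\mathbb I[\cdot]$ for an indicator.

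The Block–Marschak polynomial of the default option is

$$
H(0,S)=\sum_{X:\,S\subseteq X\subseteq N}(-1)^{|X|-|S|}\,\mathbb P_0(X).
$$

(The defining display in AM has $S$ in place of $X$ in the last factor. Their proofs use the standard form given here.)

**Definition 1 (Default regularity).** The data satisfy *default regularity* if $H(0,S)\ge 0$ for every $S\subseteq N$.

**Definition 2 (Symmetric cannibalization).** The data satisfy *symmetric cannibalization* if, for every $S\subseteq N$ and all distinct $j,k\in S$,

$$
\mathbb P_j(S-k)-\mathbb P_j(S)=\mathbb P_k(S-j)-\mathbb P_k(S). \tag{1}
$$

### 2.2. Consideration Set Model

A *consideration set model* is a probability distribution $\lambda=(\lambda_C)_{C\subseteq N}$. A customer facing $S$ draws $C$ from $\lambda$. She picks uniformly from $C\cap S$ if this set is nonempty, and takes the default otherwise. Thus

$$
\mathbb P^\lambda_j(S)=\sum_{C\ni j}\frac{\lambda_C}{|C\cap S|}\quad(j\in S),
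\qquad
\mathbb P^\lambda_0(S)=\sum_{C:\,C\cap S=\emptyset}\lambda_C. \tag{2}
$$

The data are *consistent* with $\lambda$ if $\mathbb P=\mathbb P^\lambda$. The expressions in (2) make sense for any real vector $\lambda$, and the first lemma uses them in that generality.

**Lemma 1.** *For any choice data $\mathbb P$ and any real vector $\lambda$,*

$$
\mathbb P_0=\mathbb P_0^\lambda
\quad\Longleftrightarrow\quad
\lambda_C=H(0,N\setminus C)\ \text{ for all } C\subseteq N. \tag{3}
$$

*Proof.* The square matrices $Z_{S,X}=\mathbb I[S\subseteq X]$ and $M_{S,X}=(-1)^{|X|-|S|}\,\mathbb I[S\subseteq X]$ are inverse to each other, because

$$
(MZ)_{S,Y}=\sum_{X:\,S\subseteq X\subseteq Y}(-1)^{|X|-|S|}=\mathbb I[S=Y].
$$

Put $g(X)=\lambda_{N\setminus X}$. The left side of (3) says $\mathbb P_0=Zg$, and the right side says $g=M\mathbb P_0$. $\square$

### 2.3. Connection to the Shapley Recursion

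The second lemma links the demand for a single product to the no-purchase probabilities.

**Lemma 2.**

*(a) Every consideration set model satisfies symmetric cannibalization.*

*(b) Choice data that satisfy symmetric cannibalization obey recursion (5) below whenever $j\in S\subseteq N$.*

*Proof.* (a) Removing $k$ from $S$ changes only those terms of $\mathbb P_j^\lambda(S)$ in which $C$ contains $k$. Hence

$$
\mathbb P^\lambda_j(S-k)-\mathbb P^\lambda_j(S)
=\sum_{C\supseteq\{j,k\}}\lambda_C\left(\frac1{|C\cap S|-1}-\frac1{|C\cap S|}\right), \tag{4}
$$

which is symmetric in $j$ and $k$.

(b) Equation (1) holds trivially for $k=j$, so we may sum it over all $k\in S$. The right side sums to $(1-\mathbb P_0(S-j))-(1-\mathbb P_0(S))$. Changing signs and using $\mathbb P_j(S-j)=0$, we obtain

$$
\boxed{\;|S|\,\mathbb P_j(S)-\sum_{k\in S-j}\mathbb P_j(S-k)=\mathbb P_0(S-j)-\mathbb P_0(S).\;} \tag{5}
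$$

$\square$

## 3. Identifiability and Axiomatic Characterization

The left side of (5) involves only product $j$, and the right side involves only the default option. Section 3.1 uses it to pass from $\mathbb P_j$ to $\mathbb P_0$, and Section 3.2 uses it to pass from $\mathbb P_0$ to $\mathbb P_j$. Neither subsection depends on the other.

### 3.1. Identification from a Single Product

**Theorem 1.** *Fix $j\in N$, and suppose that $\mathbb P_j(S)=\mathbb P_j^\lambda(S)$ for all $S\ni j$, where $\lambda$ is a consideration set model. Then these probabilities determine $\lambda_C$ uniquely for every $C\ni j$, namely*

$$
\lambda_C=\sum_{X\ni j}\mathbb I\big[\,|C\cup X|\ge n-1\,\big]\;n^{|C\cup X|-n+1}\,(-1)^{|C|+|X|-n+1}\,\mathbb P_j(X). \tag{6}
$$

*Proof.* Only $\mathbb P_j$ appears in (6), so we may assume $\mathbb P=\mathbb P^\lambda$. Write $\sigma(X)=(-1)^{|C|+|X|-n+1}$. By Lemma 1,

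$$
\lambda_C=-\sum_{X:\,X\cup C=N}\sigma(X)\,\mathbb P_0(X).
$$

Since $j\in C$, the sets in this sum come in pairs $S$ and $S-j$ with $j\in S$, and the two members of a pair have opposite signs. Grouping them and applying Lemma 2 gives

$$
\begin{aligned}
\lambda_C
&=\sum_{S\ni j,\ S\cup C=N}\sigma(S)\big[\mathbb P_0(S-j)-\mathbb P_0(S)\big]\\
&=\sum_{S\ni j,\ S\cup C=N}\sigma(S)\Big[\,|S|\,\mathbb P_j(S)-\sum_{k\in S-j}\mathbb P_j(S-k)\Big].
\end{aligned}
$$

For $X\ni j$, the term $\mathbb P_j(X)$ can arise from $S=X$ and from $S=X\cup\{k\}$ with $k\notin X$. Its coefficient is therefore $\sigma(X)$ times

$$
|X|\cdot\mathbb I[X\cup C=N]+\#\{k\in N\setminus X:\ X\cup C\cup\{k\}=N\}.
$$

This number is $|X|+(n-|X|)=n$ if $X\cup C=N$. It is $1$ if $X\cup C$ misses exactly one product, and $0$ otherwise. These are the coefficients in (6). $\square$

### 3.2. Axiomatic Characterization

We now come to the main theorem.

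**Theorem 2.** *Choice data are consistent with a consideration set model if and only if they satisfy default regularity and symmetric cannibalization. In that case the distribution $\lambda$ is unique.*

*Proof.* Suppose $\mathbb P=\mathbb P^\lambda$ for a distribution $\lambda$. Lemma 1 gives $H(0,N\setminus C)=\lambda_C\ge0$ for every $C$, which proves both default regularity and uniqueness. Symmetric cannibalization is Lemma 2(a).

Conversely, suppose both axioms hold, and define $\lambda_C=H(0,N\setminus C)\ge0$. Lemma 1 gives $\mathbb P_0^\lambda=\mathbb P_0$. At $S=\emptyset$ this reads $\sum_C\lambda_C=1$, so $\lambda$ is a consideration set model. By Lemma 2, both $\mathbb P$ and $\mathbb P^\lambda$ obey (5), with the same right side. That equation determines the value at $S$ from the values at smaller assortments containing $j$, and the sum in it is empty when $S=\{j\}$. Induction on $|S|$ therefore gives $\mathbb P_j(S)=\mathbb P_j^\lambda(S)$ for all $j\in S\subseteq N$. $\square$

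### 3.3. Implications of the Proof

The converse direction uses symmetric cannibalization of the data only through (5). It thus proves a slightly stronger statement.

**Corollary 1.** *Choice data are consistent with a consideration set model if and only if they satisfy default regularity and (5) holds whenever $j\in S\subseteq N$.*

Pairwise symmetry may therefore be replaced by a balance of totals. It suffices that, in each assortment, each product loses to its rivals as much demand in total as it takes from them. This replaces $\binom n2 2^{n-2}$ equations by $n2^{n-1}$.

## 4. Assortment Optimization

Given a model $\lambda$, listed by its support, and prices $r_j>0$, the assortment problem is to maximize

$$
\operatorname{Rev}(S)=\sum_{j\in S}r_j\,\mathbb P_j^\lambda(S)
$$

over $S\subseteq N$. As in AM, every product is assumed to lie in some set of positive weight.

### 4.1. Structure of Optimal Assortments

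A *block* is a maximal group of products that belong to exactly the same sets of positive weight. For completeness, we record AM's structural theorem with a condensed form of their exchange argument.

**Theorem 3.** *If $S$ is optimal, and $i\in S$ and $k\notin S$ lie in the same block, then $r_i\ge r_k$.*

*Proof.* Replacing $i$ by $k$ preserves $|C\cap S|$ for every $C$ of positive weight. The revenue therefore changes by $(r_k-r_i)\,\mathbb P_i^\lambda(S)$, and $\mathbb P_i^\lambda(S)>0$. $\square$

When prices within a block are distinct, this is AM's statement that $S$ keeps exactly the products of the block above some price threshold. With ties, it must be read as above. For example, if the only consideration set consists of two equally priced products, then offering just one of them is optimal.

### 4.2. Hardness of Approximation

We use one published result. For every fixed $\delta>0$, it is NP-hard to approximate a maximum independent set of an $n$-vertex graph within a factor $n^{1-\delta}$ (Zuckerman 2007, Theorem 1.1, stated there for cliques and derandomizing Håstad 1999).

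The instance below is the one that AM adapt from Aouad et al. (2018). Only the way of extracting an independent set differs, and for this we use the textbook greedy coloring. AM obtain the factor $O(n^{1/2-\epsilon})$.

**Theorem 4.** *For every fixed $\epsilon>0$, the assortment problem is NP-hard to approximate within a factor $O(n^{1-\epsilon})$.*

*Proof.* Let $G$ be a graph on $N$ with independence number $\alpha$. Let $C_i$ consist of $i$ and its neighbors $k<i$. Put

$$
\lambda_{C_i}=\beta n^{-2i},\qquad r_i=n^{2i}/\beta,
$$

where $\beta$ makes the weights sum to one. This instance has polynomial size, and $\lambda_{C_i}r_i=1$. If $U$ is independent, then $C_i\cap U=\{i\}$ for each $i\in U$. Hence the optimal revenue is at least $\alpha$.

Now let $S$ be any nonempty assortment. A customer with set $C_i$ buys $i$ with probability $1/|C_i\cap S|$ if $i\in S$. Anything else she may buy costs at most $r_i/n^2$. Summing over the $n$ sets gives

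$$
\operatorname{Rev}(S)\le 1+\sum_{i\in S}\frac1{|C_i\cap S|}.
$$

Go through $S$ in increasing order, and give each $i$ the least positive integer $c(i)$ not used on its earlier neighbors in $S$. There are $|C_i\cap S|-1$ such neighbors, so $c(i)\le|C_i\cap S|\le n$. Let $U$ be a largest color class. Then $U$ is independent, it is found in polynomial time, and

$$
\operatorname{Rev}(S)\le1+\sum_{i\in S}\frac1{c(i)}
\le1+|U|\sum_{c=1}^n\frac1c\le(2+\ln n)\,|U|.
$$

A $\rho$-approximate assortment thus yields an independent set of size at least $\alpha/\big(\rho(2+\ln n)\big)$. If $\rho=O(n^{1-\epsilon})$, then $\rho(2+\ln n)\le n^{1-\epsilon/2}$ for all large $n$. The cited result with $\delta=\epsilon/2$ completes the proof. $\square$

The exponent cannot be improved. As AM note, offering all of $N$ achieves a factor $n$, since the average price in a set is at least $1/n$ times its largest price.

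## 5. Concluding Remarks

The characterization and the identification of the consideration set model rest on two facts. Inclusion–exclusion matches distributions over sets with no-purchase probabilities, and recursion (5) matches no-purchase probabilities with the demand for each product. Default regularity says that the weights obtained from the first fact are nonnegative. Symmetric cannibalization supplies the second, and so ensures that those weights reproduce the rest of the data.
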